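# The Minimum Number of Principal Submatrices for Positive Semidefinite Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many $b\times b$ principal submatrices must be observed to determine a generic $n\times n$ symmetric positive semidefinite (SPSD) matrix of rank $r$. Sequential alignment spends $r$ variables of each new submatrix on overlap and needs $\lceil (n-r)/(b-r)\rceil$ submatrices. We show that the true cost is $r/2$ variables per submatrix: for all $n>b\ge r\ge2$, the minimum is exactly $\lceil 2n/(2b-r)\rceil$, and an explicit design attains it. For submatrices smaller than the rank, we find the minimum up to an additive term depending only on $r$. We also give a design costing $(r+1)/2$ variables per submatrix, apart from a boundary term, from which the matrix can be recovered in time linear in $n$. Finally, we show that reconstruction error is at most linear in the size of the noise.

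## 1 Introduction

Many covariance and kernel matrices can only be measured a few variables at a time. A probe may record $b$ neurons from a population of $n$, so that each session reveals one $b\times b$ principal submatrix, or *block*, of the covariance matrix. Bishop and Yu [1] showed that a rank $r$ SPSD matrix can be recovered when the blocks are ordered so that each overlaps its predecessors in a submatrix of rank $r$. They also showed that this scheme can be economical in the number of entries observed.

An experimenter, however, pays for sessions. Under the overlap condition of [1], each session after the first contributes at most $b-r$ new variables. If the rank is close to the capacity of the probe, nearly all of the recording effort goes into overlap. This leads us to ask for the smallest number of sessions from which the matrix can be recovered by any method.

There is a simple limit on the possible savings. A block must share at least $r$ variables with the other blocks, since otherwise its unshared variables can be reflected without changing the data. Each shared variable is recorded at least twice, so the overlap costs at least $r/2$ variables per block. We show that this is the only obstruction. The optimal designs spread the overlap of each block over many other blocks, and their consistency can be checked only around cycles.

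**Contributions** We establish the following results.

1. We characterize the block sizes, each at least $r$, for which a design determining a generic rank $r$ matrix exists. This gives the exact minimum number of blocks.
2. We find the minimum up to an additive $O_r(1)$ when the blocks are smaller than the rank.
3. We give nearly optimal designs with a linear-time recovery algorithm. For these designs the completion is unique among SPSD matrices of every rank.

### 1.1 Related Work

Chain-based methods [1, 2] align each block along an overlap of full rank. Guarantees based on affine rigidity [3, 4] allow cycles, but do not reduce the number of blocks. They require $n-r$ linear relations among the rows of a factor, and a block supplies only $b-r$.

Completion at rank $r$ with a known diagonal corresponds to rigidity in dimension $r-1$ [5, 6]. For $b=2$, our question is the classical one of the fewest edges in a globally rigid graph [7, 8]. Designs in which each block has $r$ variables and each variable lies in two blocks are known as combinatorial zeolites. Jordán [9] characterized their global rigidity in the plane, which yields optimal designs for $r=3$ and an even number of blocks. Three-dimensional analogues are recorded as conjectures in [10]. We do not characterize all successful designs, but we construct an optimal one for every rank and every number of blocks. To our knowledge, the minimum number of blocks has not previously been determined.

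Several of our tools are borrowed. The overlap graph comes from Walecki's decomposition of the complete graph [11]. Assigning coordinate vectors to disjoint spanning trees is a method of Whiteley [12], and related degenerate placements underlie rigid partitions [13]. To pass from finitely many completions to one, we adapt Tanigawa's use of a redundant generic constraint [14]. Algorithm 1 is ordinary lateration, whose uniqueness in every dimension is known [15]; our contribution there is the design. Orderings with one predecessor fewer are studied in discretizable distance geometry [16].

## 2 Preliminaries

### 2.1 Masks and Identifiability

Throughout, $r\ge2$. A *mask* is a list of blocks $\rho_1,\dots,\rho_k\subseteq[n]$ whose union is $[n]$. It reveals the entries in $\Omega=\bigcup_l\rho_l\times\rho_l$. A variable is *private* if it lies in exactly one block, and *shared* otherwise.

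We write $A=CC^T$ with $C\in\mathbb R^{n\times r}$. A mask *identifies rank $r$* if, for almost every $C$, the only SPSD matrix of rank at most $r$ agreeing with $A$ on $\Omega$ is $A$ itself. Thus recovery is possible with probability one whenever $C$ has a density. Let $k_r(n,b)$ be the least number of blocks of size at most $b$ in such a mask.

Our algorithm uses two further conditions, which are not assumed in Theorems 1 and 2.

> **(B1)** $[r]\times[r]\subseteq\Omega$, and every $i>r$ has a set $\nu_i\subseteq[i-1]$ of size $r$ with $\{i\}\times\nu_i\subseteq\Omega$.
>
> **(B2)** $A(\nu_i,\nu_i)$ is nonsingular for every $i>r$.

Condition B2 holds for almost every $C$. The variables in $\nu_i$ need not lie in a common block.

### 2.2 Additional Notation

Let $c_i\in\mathbb R^r$ be the $i$th row of $C$, written as a column. We call $C$ *generic* if its entries are algebraically independent over $\mathbb Q$. Almost every $C$ is generic. A matrix whose entries are rational polynomials in $C$ attains its largest rank at every generic $C$.

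For $I\subseteq[n]$, let $\mathbb F_I$ be the field generated over $\mathbb Q$ by the entries of the $c_i$ with $i\in I$. A set $I$ with $|I|\ge r$ is *rigid* if, for generic $C$, every solution $(u_i)_{i\in I}$ of

$$\langle u_i,c_j\rangle+\langle c_i,u_j\rangle=0,\qquad (i,j)\in\Omega\cap(I\times I),\tag{1}$$

has the form $u_i=Sc_i$ for a single skew-symmetric matrix $S$. Finally, $X_\Omega$ denotes $X$ with its entries outside $\Omega$ set to zero.

## 3 The Masks and the Algorithm

**The Walecki mask.** Put $q=k-1$ and index the blocks by $\mathbb Z_q\cup\{\infty\}$. For each integer $j\ge0$, define a graph $M_j$ by joining each $x\in\mathbb Z_q$ to $j-x$ if $j-x\ne x$, and to $\infty$ otherwise. Let

$$H_t=M_0+M_1+\dots+M_{t-1}$$

be their union, with parallel edges retained.

Every vertex of $\mathbb Z_q$ has degree $t$ in $H_t$. The degree of $\infty$ is $t$ if $k$ is even and $2\lceil t/2\rceil$ if $k$ is odd. Hence $H_t$ has $\lceil kt/2\rceil$ edges. Each $M_j$ has $\lfloor k/2\rfloor$ nontrivial components. The graph $H_2$ is a spanning cycle: it is 2-regular, it connects $x$ to $x+1$ by way of $-x$, and it joins $0$ to $\infty$.

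Suppose $r\ge3$, $k\ge3$ and $\lceil k(r-1)/2\rceil<n\le\lfloor kr/2\rfloor$. Label the edges of $H_{r-1}$ by distinct variables. Between $1$ and $\lfloor k/2\rfloor$ variables remain. Use all of them to label the edges of $M_{r-1}$, giving edges in the same component the same label. The block at a vertex consists of the labels of its edges in $H_r$. By the degree counts above, every block has exactly $r$ variables.

**The grid mask.** Suppose $b\ge r+1$ and fix $m\ge0$. Start with $r$ anchor variables $\alpha_1,\dots,\alpha_r$, and one variable for each cell $(x,y)$ with $1\le x\le m$ and $x\le y\le x+r$. The blocks are the $m$ rows of this band and its columns $y=1,\dots,m+r-1$, enlarged as follows.

1. Add $\alpha_y,\dots,\alpha_r$ to each column $y\le r$.
2. Add further anchors to each column $y>m$ until it has $r$ members.
3. Fill every block to size $b$ with new private variables.

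Number the anchors first, then the cells in lexicographic order, and then the variables added in step 3. Cell $(x,y)$ has $y-x$ predecessors in its row and at least $r-(y-x)$ in its column. Each variable added in step 3 has at least $r$ predecessors in its block, and column 1 contains all of the anchors. Hence B1 holds.

---

**Algorithm 1** Recovery by Lateration $(r,\ A_\Omega,\ \{\nu_i\})$

1. Choose $\hat C([r],:)\in\mathbb R^{r\times r}$ with $\hat C([r],:)\hat C([r],:)^T=A([r],[r])$.
2. For $i=r+1,\dots,n$, solve $\hat C(\nu_i,:)\,\hat c_i=A(\nu_i,i)$ for the next row of $\hat C$.
3. Return $\hat C$, which represents $\hat A=\hat C\hat C^T$.

---

## 4 The Noiseless Case

Our main result allows the blocks to have different sizes.

**Theorem 1.** *Let $n_1,\dots,n_k$ be integers with $r\le n_l<n$. A mask with these block sizes that identifies rank $r$ exists if and only if*

$$n\le\sum_{l=1}^k\Big(n_l-\frac r2\Big).\tag{2}$$

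*In particular, for all $n>b\ge r\ge2$,*

$$k_r(n,b)=\Big\lceil\frac{2n}{2b-r}\Big\rceil .$$

The proof is in the appendix, and we describe its idea here. A competing completion applies an orthogonal transformation to each block, and these transformations must agree on shared variables. We show that the Walecki mask leaves only finitely many possibilities even after any one variable on the cycle $H_2$ is deleted. That variable is generic with respect to the others, so restoring it forces its two blocks to use the same transformation. Going around the cycle makes all of the transformations equal.

Finiteness is proved one dimension at a time. Adding $M_t$ raises the supported rank from $t$ to $t+1$ because contracting $M_t$ leaves $t$ disjoint spanning trees in $H_t$, with any one edge to spare.

When $b\le r$, every observed block is nonsingular and gives no sign of low rank on its own. Nevertheless, the blocks can be arranged so that almost no off-diagonal measurement is wasted.

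**Theorem 2.** *For $2\le b\le r<n$,*

$$k_r(n,b)=\frac{2(r-1)n}{b(b-1)}+O_r(1).$$

Theorems 1 and 2 concern uniqueness. The next result shows that efficient recovery costs about as much as increasing the rank by one.

**Theorem 3.** *If B1 and B2 hold, Algorithm 1 recovers a factor of $A$ in $O(nr^3)$ operations, and $A$ is the only SPSD matrix of any rank with the observed entries. For $n>b\ge r+1$, the least number $k$ of blocks of size at most $b$ in a mask satisfying B1 obeys*

$$\frac{2n-r-1}{2b-r-1}\le k\le\frac{2n+r^2}{2b-r-1}+2,$$

*and grid masks achieve the upper bound. For $2\le b\le r$, condition B1 can be met with $2rn/(b(b-1))+O_r(1)$ blocks.*

Like the conditions of [1], B2 can be checked from the data. It says that every linear system encountered by Algorithm 1 is nonsingular.

## 5 The Noisy Case

A standard compactness argument shows that all of the masks above tolerate noise.

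**Theorem 4.** *Suppose a mask on $n\ge r$ variables identifies rank $r$. For almost every $C$ there is a constant $K$, depending on $C$ and the mask, such that*

$$\|B-A\|_F\le K\|(B-A)_\Omega\|_F$$

*for every SPSD matrix $B$ of rank at most $r$. Consequently, if $\|(\tilde A-A)_\Omega\|_F\le\epsilon$, any least-squares fit $\hat A$ to $\tilde A_\Omega$ among such matrices satisfies $\|\hat A-A\|_F\le2K\epsilon$.*

We do not bound $K$ in terms of $n$ and $r$.

## 6 Examples

Take $r=3$, $n=6$ and the blocks $\{1,2,3\}$, $\{1,4,5\}$, $\{2,4,6\}$, $\{3,5,6\}$. This is the Walecki mask for $k=4$. It identifies rank 3, although any two blocks share only one variable.

The table gives the number of blocks for $n=1000$ and $r=20$, computed from the formulas in this paper.

| Block size $b$ | Sequential overlap [1] | Grid mask | Exact minimum |
|---|---|---|---|
| 20 | not applicable | not applicable | 100 |
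| 21 | 980 | 111 | 91 |
| 25 | 196 | 81 | 67 |
| 40 | 49 | 41 | 34 |

## 7 Discussion

We have shown that the unavoidable overlap is $r/2$ variables per block, and that about half a variable more permits recovery by linear algebra. The savings are largest when the block size is close to the rank. At $b=r+1$, the number of sessions falls from $n-r$ to $\lceil 2n/(r+2)\rceil$.

Several questions remain. We have no efficient algorithm for the Walecki masks themselves. The lower bound in Theorem 3 applies only to masks satisfying B1, and we do not know whether it holds for every mask that gives uniqueness without a rank constraint. We also leave open the additive term in Theorem 2 and the tradeoff between the number of blocks and the constant in Theorem 4.

## References

[1] W. E. Bishop and B. M. Yu. Deterministic symmetric positive semidefinite matrix completion. *NIPS*, 2014.

[2] R. Zheng and M. Tang. Chain-linked multiple matrix integration via embedding alignment. arXiv:2412.02791.

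[3] S. J. Gortler, C. Gotsman, L. Liu and D. P. Thurston. On affine rigidity. *J. Comput. Geom.*, 2013.

[4] K. N. Chaudhury, Y. Khoo and A. Singer. Global registration of multiple point clouds using semidefinite programming. *SIAM J. Optim.*, 2015.

[5] A. Singer and M. Cucuringu. Uniqueness of low-rank matrix completion by rigidity theory. *SIAM J. Matrix Anal. Appl.*, 2010.

[6] R. Connelly and W. Whiteley. Global rigidity: the effect of coning. *Discrete Comput. Geom.*, 2010.

[7] B. Hendrickson. Conditions for unique graph realizations. *SIAM J. Comput.*, 1992.

[8] R. Connelly. Generic global rigidity. *Discrete Comput. Geom.*, 2005.

[9] T. Jordán. Generically globally rigid zeolites in the plane. *Inform. Process. Lett.*, 2010.

[10] B. Jackson, T. Jordán and S. Villányi. Rank contributions of vertices in rigidity matroids of clique covered graphs. arXiv:2607.26266.

[11] B. Alspach. The wonderful Walecki construction. *Bull. Inst. Combin. Appl.*, 2008.

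[12] W. Whiteley. The union of matroids and the rigidity of frameworks. *SIAM J. Discrete Math.*, 1988.

[13] M. Krivelevich, A. Lew and P. Michaeli. Combinatorial sufficient conditions for graph rigidity and applications to random graphs. arXiv:2602.23713.

[14] S. Tanigawa. Sufficient conditions for the global rigidity of graphs. *J. Combin. Theory Ser. B*, 2015.

[15] Z. Zhu, A. M.-C. So and Y. Ye. Universal rigidity and edge sparsification for sensor network localization. *SIAM J. Optim.*, 2010.

[16] L. Liberti, C. Lavor, N. Maculan and A. Mucherino. Euclidean distance geometry and applications. *SIAM Review*, 2014.

[17] C. St. J. A. Nash-Williams. Edge-disjoint spanning trees of finite graphs. *J. London Math. Soc.*, 1961.

[18] W. T. Tutte. On the problem of decomposing a graph into $n$ connected factors. *J. London Math. Soc.*, 1961.

# Appendix

## A Proofs of the Main Results

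### A.1 Proof of Theorem 1

*Proof.* Necessity uses the familiar reflection argument [1, 7]. Let $s_l$ be the number of shared variables in $\rho_l$, and suppose $s_l<r$. Since $r\le n_l<n$, there are a private variable $i\in\rho_l$ and a variable $j\notin\rho_l$. For generic $C$, some unit vector $h$ is orthogonal to all shared vectors of this block, but to neither $c_i$ nor $c_j$.

Apply the reflection $I-2hh^T$ to the private vectors of the block. This preserves every observed entry and changes $A_{ij}$ by $-2\langle h,c_i\rangle\langle h,c_j\rangle\ne0$. An identifying mask therefore has $s_l\ge r$ for all $l$. Each shared variable lies in at least two blocks, so

$$n\le\sum_l(n_l-s_l)+\frac12\sum_ls_l\le\sum_l\Big(n_l-\frac r2\Big).$$

Conversely, assume (2), which forces $k\ge2$. Put $n_0=\min\{n,\lfloor kr/2\rfloor\}$, so that $n_0\ge r$. Lemma 6 gives $k$ blocks of size $r$ on $[n_0]$ that identify rank $r$. By (2) and integrality, $n-n_0\le\sum_l(n_l-r)$. We can therefore add each remaining variable to one block without exceeding the prescribed sizes.

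For almost every $C$, any competing $n\times r$ factor can be transformed orthogonally to agree with $C$ on $[n_0]$. Each remaining row has known inner products with $r$ independent rows in $[n_0]$, so it agrees with $C$ as well. Enlarging the blocks to their exact sizes preserves identifiability.

Taking every $n_l=b$ gives the formula for $k_r(n,b)$. $\square$

### A.2 Proof of Theorem 2

*Proof.* For an identifying mask, $[n]$ is rigid by Lemma 1. System (1) then has rank $nr-\binom r2$. It has at most $n+k\binom b2$ distinct equations, which gives the lower bound.

For the upper bound, take the sets of Lemma 8 with $w=r-1$ and intersect them with $[n]$. Let $L\ge r$, depending only on $r$, exceed all of their diameters. Let $Z$ consist of the first $L$ and last $L$ variables, and use $O_r(1)$ additional blocks to observe all pairs in $Z$. The number of blocks is as claimed. If $n\le2L$ the whole matrix is observed, so assume $n>2L$.

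We first show that $[i]$ is rigid for every $i\ge L$. All pairs in $[L]$ are observed. After subtracting a solution of the form $Sc_j$, we may therefore assume that a solution of (1) vanishes on $[L]$. Proceeding in order, each later $u_j$ is orthogonal to $c_j$ and to the vectors of its $r-1$ smaller partners. These $r$ vectors are independent, so $u_j=0$.

Now let $C$ be generic, and let $B=C'C'^T$, with $C'\in\mathbb R^{n\times r}$, agree with $A$ on $\Omega$. After an orthogonal transformation, $c'_j=c_j$ for $j\in Z$. Suppose $C'\ne C$, and let $i$ be the largest index with $c'_i\ne c_i$. Then $L<i\le n-L$.

By Lemma 2, the numbers $B_{ij}=\langle c'_i,c_j\rangle$ for $j\le r$ are algebraic over $\mathbb F_{[i]}$. Hence so are the entries of $c'_i$. The variable $i$ has a partner $j$ with $i<j\le n$. Since $c'_j=c_j$ and $B_{ij}=A_{ij}$,

$$\langle c'_i-c_i,\ c_j\rangle=0 .$$

The entries of $c_j$ are algebraically independent over the algebraic closure of $\mathbb F_{[i]}$. This forces $c'_i=c_i$, a contradiction. $\square$

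### A.3 Proof of Theorem 3

*Proof.* Let $y_1,\dots,y_n\in\mathbb R^n$ have a Gram matrix agreeing with $A$ on $\Omega$. After an orthogonal transformation, $y_i=(c_i,0)$ for $i\le r$. Suppose this holds for all indices below $i$. By B2, the inner products with the vectors indexed by $\nu_i$ force the first $r$ coordinates of $y_i$ to equal $c_i$. Since $\|y_i\|=\|c_i\|$, its other coordinates vanish. This proves uniqueness. The same induction shows that Algorithm 1 is correct, and each step costs $O(r^3)$ operations.

For the lower bound, consider the pairs within $[r]$ and the pairs $\{i,j\}$ with $j\in\nu_i$. There are $r(2n-r-1)/2$ of them, and each lies in a block. A variable is the larger member of at most $r$ such pairs. One block therefore contains at most

$$\sum_{t=0}^{b-1}\min\{t,r\}=\frac{r(2b-r-1)}2$$

of them, and the bound follows.

For the upper bound, the grid mask has $2m+r-1$ blocks. Before step 3 of its construction, $2m$ of them have $r+1$ members and the others have $r$. Its number of variables is thus

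$$N_m=r+m(2b-r-1)+(r-1)(b-r).$$

Take the least $m\ge0$ with $N_m\ge n$ and keep the first $n$ variables. This preserves B1. If $m\ge1$, the inequality $N_{m-1}<n$ gives

$$2m+r-1<\frac{2n-2r+(r-1)^2}{2b-r-1}+2 .$$

If $m=0$, every block contains all of the anchors. Filling the blocks in turn, we need only $\lceil z\rceil$ of them, where $z=(n-r)/(b-r)\le r-1$. The bound follows from $z(2b-r-1)=2(n-r)+z(r-1)\le2n+r^2$.

Finally, for $b\le r$, use Lemma 8 with $w=r$ and observe all pairs among the first $L$ variables, with $L$ chosen as in A.2. $\square$

### A.4 Proof of Theorem 4

*Proof.* Take a generic $C$ for which the completion is unique. If no $K$ exists, there are SPSD matrices $B_j\ne A$ of rank at most $r$ with

$$\|(B_j-A)_\Omega\|_F\big/\|B_j-A\|_F\to0 .$$

The diagonal is observed, so

$$\|B_j-A\|_F\le\operatorname{tr}B_j+\operatorname{tr}A\le2\operatorname{tr}A+\sqrt n\,\|(B_j-A)_\Omega\|_F .$$

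Thus the sequence is bounded. Every limit point agrees with $A$ on $\Omega$, and hence $B_j\to A$.

Near $A$, the SPSD matrices of rank at most $r$ form a smooth manifold, with tangent space $\{UC^T+CU^T\}$ at $A$. A subsequence of $(B_j-A)/\|B_j-A\|_F$ converges to a unit tangent vector that vanishes on $\Omega$. The rows of the corresponding $U$ solve (1). By Lemma 1 they have the form $Sc_i$, so $UC^T+CU^T=0$, a contradiction.

A least-squares fit is within $\epsilon$ of $\tilde A$ on $\Omega$, and hence within $2\epsilon$ of $A$ there. This gives the last assertion. $\square$

## B Technical Results

We use two elementary facts about a set $J$ with $J\times J\subseteq\Omega$. First, two lists of vectors indexed by $J$ with the same Gram matrix differ by an orthogonal transformation. Second, for generic $C$, every solution of (1) on $J$ has the form $Sc_i$ with $S$ skew-symmetric. For $|J|\le r$, extend the $c_i$ to a basis and extend the prescribed values $\langle u_i,\cdot\rangle$ to a skew form. For larger $J$, find $S$ from $r$ of the indices, and note that each remaining $u_i-Sc_i$ is orthogonal to a basis.

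**Lemma 1.** *If a mask on $n\ge r$ variables identifies rank $r$, then $[n]$ is rigid.*

*Proof.* Choose a generic $C$ with a unique completion. The map $C\mapsto(CC^T)_\Omega$ has constant rank near $C$. Its fiber through $C$ is therefore locally a manifold whose tangent space is the solution space of (1). By uniqueness, this fiber is $\{CW:WW^T=I\}$, whose tangent vectors have the required form. $\square$

**Lemma 2.** *Let $C$ be generic and let $I$ be rigid. If $B$ is SPSD, has rank at most $r$ and agrees with $A$ on $\Omega$, then the entries of $B(I,I)$ are algebraic over $\mathbb F_I$.*

*Proof.* Let $\mathbb E\subseteq\mathbb F_I$ be the field generated by the observed entries in $I\times I$. By the Jacobian criterion for algebraic independence, its transcendence degree over $\mathbb Q$ is the rank of (1), namely $|I|r-\binom r2$.

The field generated by $B(I,I)$ contains $\mathbb E$. Its transcendence degree is at most $|I|r-\binom r2$, because $B(I,I)$ has a lower trapezoidal factor with $r$ columns. It is therefore algebraic over $\mathbb E$. $\square$

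**Lemma 3.** *Let $t\ge1$. Partition $\mathbb Z_q\cup\{\infty\}$ into $p\ge2$ parts so that no edge of $M_t$ joins different parts. Then more than $t(p-1)$ edges of $H_t$ join different parts.*

*Proof.* Call a nonempty set $X\subseteq\mathbb Z_q$ *closed* if no edge of $M_t$ leaves it. Such a set is a union of two-element sets $\{x,t-x\}$. In particular, $|X|$ is even and $X=t-X$. Let $d(X)$ count the edges of $H_t$ leaving $X$. We claim that every closed set satisfies

$$d(X)>\frac{t|X|}q\qquad\text{and}\qquad d(X)\ge2t-\frac{t|X|}q.\tag{3}$$

If $X=\mathbb Z_q$, then $2x=t$ has no solution in $\mathbb Z_q$. So $q$ is even, $t$ is odd and $d(X)=\deg(\infty)=t+1$. Both inequalities hold.

Otherwise, let $g$ be the least positive integer with $X+g=X$. Then $g\mid q$ and $g\ge2$. For $1\le s\le t$, let $d_s$ count the edges of $M_{t-s}$ leaving $X$. Each vertex of $X$ meets exactly one edge of $M_{t-s}$, so $d_s$ is even.

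If $y\in X$ and $y-s\notin X$, then $M_{t-s}$ joins $t-y\in X$ to $y-s$. The set of such $y$ is invariant under adding $g$, and it is nonempty unless $g\mid s$. Hence

$$d_s\ge\max\{2,\ q/g\}\qquad\text{whenever } g\nmid s .$$

There are at least $t-t/g\ge t/2$ such values of $s$. Thus $d(X)\ge t>t|X|/q$, which is the first inequality.

For the second, note that $X$ is a union of cosets of size $q/g$. There are three cases.

- If $X$ contains at least two cosets, then $d(X)\ge2t-2t/g\ge2t-t|X|/q$.
- If $X$ is one coset of size at least 4, then $d(X)\ge4\cdot t/2=2t$.
- Otherwise $X=\{x,t-x\}$. This pair is an edge of $M_{t-s}$ exactly when $q\mid s$, so $d(X)=2t-2\lfloor t/q\rfloor$.

This proves (3). Let $X_1,\dots,X_{p-1}$ be the parts not containing $\infty$, and let $Y$ be their union. All of these sets are closed. Twice the number of edges between different parts equals

$$d(Y)+\sum_id(X_i)\ \ge\ d(Y)+2t(p-1)-\frac{t|Y|}q\ >\ 2t(p-1).\qquad\square$$

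**Lemma 4.** *Let $t\ge2$ and let $e$ be an edge of $H_2$. There are vectors $z_f\in\mathbb R^t$, indexed by the edges of $H_t-e$ and equal on all edges from $M_{t-1}$, with the following property. If skew-symmetric $t\times t$ matrices $S_x$ satisfy*

$$(S_x-S_y)z_f=0\qquad\text{for every edge } f=xy\text{ of }H_t-e,\tag{4}$$

*then all of the $S_x$ are equal.*

*Proof.* We use induction on $t$. For $t=2$, give every edge the same nonzero vector. A nonzero skew-symmetric $2\times2$ matrix is invertible, and $H_2-e$ is connected, so the claim holds.

Assume the claim for $t$. In $\mathbb R^{t+1}$, assign the last coordinate vector to every edge of $M_t$. Assign $(z_f,0)$ to each edge $f$ of $H_t-e$, where the $z_f\in\mathbb R^t$ are now generic. Write

$$S_x=\begin{pmatrix}T_x&w_x\\-w_x^T&0\end{pmatrix}.$$

The equations for the edges of $M_t$ say that $w$ is constant on each component of $M_t$. The other equations become

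$$(T_x-T_y)z_f=0,\qquad\langle w_x-w_y,z_f\rangle=0 .$$

These are separate linear systems in $T$ and $w$, and both always admit constant solutions. For each system, it suffices to find one choice of $z$ admitting no other solutions, because generic $z$ attains the largest rank. For $T$, the induction hypothesis supplies this choice.

For $w$, we use the tree packing theorem [17, 18]. It states that a multigraph has $t$ edge-disjoint spanning trees if every partition of its vertices into $p$ parts is crossed by at least $t(p-1)$ edges. By Lemma 3, it applies to the multigraph obtained from $H_t-e$ by contracting each component of $M_t$ to a vertex. Assign the $i$th coordinate vector to the edges of the $i$th tree, and zero to the remaining edges. The equations then make every coordinate of $w$ constant. $\square$

**Lemma 5.** *Every Walecki mask identifies rank $r$. For $r=2$ and $k\ge3$, the mask obtained by labeling the edges of $H_2$ with distinct variables identifies rank 2.*

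*Proof.* Let $C$ be generic, and let $B=C'C'^T$, with $C'\in\mathbb R^{n\times r}$, agree with $A$ on $\Omega$. Every block has $r$ variables. Thus for each vertex $x$ there is a unique orthogonal matrix $W_x$ with $c'_i=W_xc_i$ for all $i\in\rho_x$.

Fix an edge $e=xy$ of $H_2$, with label $v$. This variable labels no other edge. We first show that $I=[n]\setminus\{v\}$ is rigid. A solution of (1) on $I$ is given on each $\rho_l\cap I$ by a skew-symmetric matrix $S_l$. These matrices satisfy (4) with $t=r$, where $z_f$ is the vector of the variable labeling $f$. Labels are repeated only within $M_{r-1}$, so the assignment of Lemma 4 is a specialization of $(c_i)_{i\in I}$. For generic $C$, all of the $S_l$ are therefore equal, and $I$ is rigid.

Since $k\ge3$, some block $\rho_l$ omits $v$. Transform $C'$ so that $W_l$ is the identity, which does not affect whether $W_x=W_y$. For $i\in I$, the vector $c'_i$ is determined by the equations $\langle c'_i,c_j\rangle=B_{ij}$ for $j\in\rho_l$. By Lemma 2, its entries are algebraic over $\mathbb F_I$.

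The matrix $W_x$ thus maps $r-1$ independent vectors with entries in $\mathbb F_I$ to vectors with algebraic entries. It also maps a unit normal of their span to a unit normal of the span of their images. Hence $W_x$ has entries algebraic over $\mathbb F_I$, and so does $W_y$. Now

$$(W_x-W_y)c_v=0,$$

while the entries of $c_v$ are algebraically independent over the algebraic closure of $\mathbb F_I$. Therefore $W_x=W_y$.

This holds on every edge of the spanning cycle $H_2$. All of the transformations are equal, and $B=A$. $\square$

**Lemma 6.** *If $2\le r\le n\le kr/2$, some mask on $[n]$ with $k$ blocks of size $r$ identifies rank $r$.*

*Proof.* Blocks may be repeated, so it suffices to use at most $k$. The case $n=r$ is trivial. Otherwise $k\ge3$, and we use induction on $r$. For $r=2$, apply Lemma 5 with $n$ blocks.

Let $r\ge3$. If $n-1>k(r-1)/2$, then $n>\lceil k(r-1)/2\rceil$. The Walecki mask is defined, and Lemma 5 applies.

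If $n-1\le k(r-1)/2$, take the mask for rank $r-1$ on $[n-1]$ given by induction, and add the variable $n$ to every block. The last row of $A$ is now observed. For any competing completion $B$, the Schur complements of $A$ and $B$ with respect to their last diagonal entry are SPSD of rank at most $r-1$. They agree on the smaller mask.

The Schur complement of $A$ is the Gram matrix of the projections of $c_1,\dots,c_{n-1}$ onto $c_n^\perp$. For each $c_n\ne0$, these projections avoid the exceptional null set of the smaller mask for almost every choice of the other rows. The two Schur complements then coincide, and $B=A$. $\square$

**Lemma 7.** *For integers $1\le m\le w$, there is an integer $Q\ge1$ such that $Q$ copies of each of $1,\dots,m$ can be partitioned into bins of sum $w$.*

*Proof.* We use induction on $m+w$. If $w\le2m$, take the bins $\{j,w-j\}$ for $w-m\le j\le m$, discarding zeros. They use every positive integer in $[w-m,m]$ twice. The remaining integers $1,\dots,w-m-1$, if any, can be packed by induction. Repeat the two packings until their multiplicities agree.

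If $w>2m$, take $m$ copies of a packing for $(m,\,w-m-1)$. Add the pair $\{j,m+1-j\}$ to every bin of the $j$th copy. $\square$

**Lemma 8.** *Let $2\le b\le w+1$. There is a family of $b$-element subsets of $\mathbb Z$, each of diameter $O_w(1)$, of which at most $wn/\binom b2+O_w(1)$ meet $[n]$, with the following property. Call two integers partners if they lie in a common set. Then every integer has exactly $w$ smaller partners and at least one larger partner.*

*Proof.* Apply Lemma 7 with $m=b-1$. There are $P=Q\binom b2/w$ bins, which we number $0,\dots,P-1$. For $j\in[Q]$ and $t\in[b-1]$, let $\tau(j,t)$ be the bin containing the $j$th copy of $t$. Put $\tau(j,0)=\tau(j,b-1)$. Our sets are

$$\rho(j,a)=\big\{P(a+2^{jb+t})+\tau(j,t)\ :\ 0\le t\le b-1\big\},\qquad j\in[Q],\ a\in\mathbb Z .$$

Their diameters are bounded in terms of $w$, and at most $Qn/P+O_w(1)$ of them meet $[n]$.

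The elements of $\rho(j,a)$ increase with $t$. An integer congruent to $\tau$ modulo $P$ occupies position $t$ in exactly one set $\rho(j,a)$ for each pair $(j,t)$ with $\tau(j,t)=\tau$. That set gives it $t$ smaller partners, so their total is the bin sum $w$. These partners are distinct, because a positive difference of two powers of 2 determines both exponents.

Finally, our choice of $\tau(j,0)$ ensures that every residue occurs in some position $t<b-1$. Hence every integer has a larger partner. $\square$
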